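\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sharp Thresholds for Heterogeneous Hypergraph Recovery\\ Below the Largest Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study recovery of the hyperedges of a given degree $d_j\ge3$ from the projection of a random hypergraph with degrees $d_1<\dots<d_k$. Morgan and Guo gave a sufficient condition that treats all other hyperedges as noise. We show that larger hyperedges can be far denser than their condition allows, and we prove a converse for every $j$. The resulting threshold is sharp for the two largest degrees of any model, and for every degree above $d_k/2$. When edge multiplicities are observed, it is sharp for all degrees $d_j\ge 3$ of all models. Without multiplicities it can fail once $d_k\ge 2d_j+4$. Thus, unlike in the uniform model, multiplicities can decide whether any positive fraction of the hyperedges is recoverable.
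\end{abstract}

\section{Introduction}

Group interactions are often recorded only through the pairs that take part in them, and one would like to infer the groups. For random $d$-uniform hypergraphs with average vertex degree of order $n^\delta$, this question was posed by Bresler, Guo and Polyanskiy \cite{BGP24}. Together with Yao \cite{BGPY25}, they showed that the recoverable fraction of hyperedges drops from $1-o(1)$ to $o(1)$ at $\delta=\frac{d-1}{d+1}$, whether or not edge multiplicities are observed. Gong, Li and Xu \cite{GLX25} found the threshold under independent edge noise. Their result covers recovery of the larger degree in a mixture of degrees $2$ and $d$.

Morgan and Guo \cite{MG26} considered arbitrary mixtures and proved an achievability theorem for the maximal clique estimator. They conjectured that it is optimal for the largest degree, and they asked for the optimal threshold for general degrees. A lower bound for general mixtures is also requested in \cite[Remark 2.5]{GLX25}. We work in the model of \cite{MG26}.

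\begin{definition}[Heterogeneous Random Hypergraph]\label{def:model}
Fix integers $2\le d_1<\dots<d_k$ and exponents $\delta_1,\dots,\delta_k\in(0,1)$. The layer $\rH_i$ contains each $d_i$-subset of $[n]$ with probability $p_i=n^{1-d_i+\delta_i+o(1)}$, all choices being independent. Let $\rH=\bigcup_i\rH_i$. The \emph{weighted projection} $W$ records how many hyperedges contain each pair of vertices. The \emph{projected graph} $\psi$ consists of the pairs on which $W$ is positive.
\end{definition}

The \emph{loss} of an estimator $\widehat{\rH}_j$ is
\[
\E\big[|\rH_j\triangle\widehat{\rH}_j|\big]\big/\,\E\big[|\rH_j|\big].
\]
We say that $\rH_j$ is \emph{recoverable} if some estimator has loss $o(1)$. The empty estimate has loss $1$.

\subsection{Results}

Fix $j$ with $d_j\ge3$, and put
\[
\tau_j=\frac{d_j-2}{d_j}+\frac{2\delta_j}{d_j(d_j-1)},\qquad \theta(r)=\frac{r-1}{r+1},\qquad \delta^*=\max_i\delta_i .
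\]
The main theorem of \cite{MG26} states that $\rH_j$ is recoverable from $\psi$ when $\delta^*<\tau_j$. We relax this requirement to
\begin{equation}\label{eq:key}
\delta_i<\max\{\tau_j,\theta(d_i)\}\qquad\text{for every } i .
\end{equation}
In words, a layer counts as noise only when it is too dense to be recovered on its own. One of our two estimators is the following. Here and below, $d_{k+1}$ means $d_k+1$.

\begin{algorithm}[H]
\caption{Pruned Clique Estimation}\label{alg}
\begin{algorithmic}
\State Delete from $\psi$ all edges that lie in a clique of size $d_{j+1}$.
\State Output the cliques of size $d_j$ that remain.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]\label{thm:ach}
Suppose $d_j\ge3$ and Equation~\ref{eq:key} holds.
\begin{enumerate}
\item[(a)] If $\delta^*<\theta(d_{j+1})$, then Algorithm~\ref{alg} recovers $\rH_j$ from $\psi$.
\item[(b)] If $\delta^*<1-1/d_j$, then $\rH_j$ is recoverable from $\psi$.
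\item[(c)] With no further assumption, $\rH_j$ is recoverable from $W$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) use the Bayes estimator, and we make no claim about its running time.

\begin{theorem}[Converse]\label{thm:conv}
Suppose $d_j\ge 3$ and $\delta_i>\max\{\tau_j,\theta(d_i)\}$ for some $i$. Then every estimator of $\rH_j$ based on $W$, and hence every estimator based on $\psi$, has loss at least $1-o(1)$.
\end{theorem}

Equation~\ref{eq:key} implies $\delta_i<\theta(\max\{d_i,d_j\})$ for all $i$ (Lemma~\ref{lem:cond}), and $\theta(2d_j-1)=1-1/d_j$. The extra assumption in (a) or (b) is therefore automatic in each of the following cases.

\begin{corollary}\label{cor:sharp}
Apart from cases of equality, Equation~\ref{eq:key} is necessary and sufficient for recovery of $\rH_j$ from $W$. The same holds for recovery from $\psi$ if
\[
j\ge k-1,\qquad\text{or}\qquad d_j>d_k/2,\qquad\text{or}\qquad \delta_{j+1}\ge\delta_i\ \text{ for all } i>j .
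\]
\end{corollary}

The region $\delta^*<\tau_j$ of \cite{MG26} is contained in that of Theorem~\ref{thm:ach}(a), strictly so for every $j<k$. For example, take degrees $(3,10)$ and $\delta_1=0.1$. The triangles are recovered in \cite{MG26} when $\delta_2<11/30$, while the true threshold is $\delta_2=9/11$. For $j=k$ the two regions agree, and Theorem~\ref{thm:conv} reduces to the statement conjectured in \cite{MG26}. Our focus is the case $j<k$.

If $d_1\ge 3$, then Equation~\ref{eq:key} holds for all $j$ exactly when $\delta_i<\theta(d_i)$ for all $i$. So when $k=2$, or $d_k<2d_1$, or $W$ is observed, the layers can be recovered simultaneously as soon as each lies below its own uniform threshold.

For recovery from $\psi$, some assumption beyond Equation~\ref{eq:key} is unavoidable.

\begin{proposition}\label{prop:gap}
Consider degrees $(d,d+1,d_3)$ with $d\ge3$, and suppose $d(1-\delta_3)<\delta_2-\delta_1$. Then every estimator of $\rH_1$ based on $\psi$ has loss at least $1-o(1)$.
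\end{proposition}

This hypothesis is compatible with Equation~\ref{eq:key} whenever $d_3\ge2d+4$. Take any $\delta_3$ strictly between $1-\frac1{d+2}$ and $\theta(d_3)$, then take $\delta_2$ just below $\frac d{d+2}$ and $\delta_1$ small. Hence the bound $1-1/d_j$ in Theorem~\ref{thm:ach}(b) cannot be raised beyond $1-1/(d_j+2)$, and the range $d_k\le2d_j-1$ in Corollary~\ref{cor:sharp} cannot be extended to $2d_j+4$. For degrees $(3,4,10)$ with exponents $(0.01,0.59,0.81)$, the optimal loss for triangles is $o(1)$ from $W$ and $1-o(1)$ from $\psi$.

\section{Notation}

The degree of a hyperedge is its size. Throughout, $d=d_j$ and $N=\binom ndp_j=n^{1+\delta_j+o(1)}$, so that $n=o(N)$. We write
\[
a_i=1-\delta_i,\qquad \sigma=1-\tau_j,\qquad m_t=\binom t2,\qquad \phi_t=1-\theta(t)=\frac2{t+1}.
\]
Then $p_j=n^{-m_d\sigma+o(1)}$ and $\sigma<2/d=\phi_{d-1}$.

A \emph{pair} is a two-element subset of $[n]$. For $S\subset[n]$, the vector $\chi_S$ is the indicator of the pairs inside $S$. Thus $W=\sum_iW_i$, where $W_i=\sum_{h\in\rH_i}\chi_h$. A graph $\Gamma$ has a vertex set $V(\Gamma)\subset[n]$ of size $v(\Gamma)$, and it may have isolated vertices. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\KL$, with natural logarithms. We write $X\approx X'$ if the total variation distance between the two laws tends to $0$. Implicit constants depend only on the degrees and exponents.

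\section{Preliminaries}

Two identities, both checked by expansion, will be used repeatedly. For $2\le t\le r$ and real $x$,
\begin{align}
t-2+x-m_tx&=(m_t-1)(\phi_t-x),\label{eq:id1}\\
t-2+\phi_r-m_t\phi_r=(m_r-m_t)\phi_r-(r-t)&=\frac{(t-2)(r-t)}{r+1}\ \ge0 .\label{eq:id2}
\end{align}
The geometric law maximizes entropy for a given mean, so a nonnegative integer variable $A$ with mean $q$ satisfies
\begin{equation}\label{eq:geom}
H(A)\le q\big(\log(1/q)+1+q\big).
\end{equation}
The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:cond}
The numbers $\delta_j-\tau_j$, $\delta_j-\theta(d)$ and $\tau_j-\theta(d)$ have the same sign. If Equation~\ref{eq:key} holds, then $a_i>\sigma>\phi_d$ for $i\le j$, and $a_i>\phi_{d_i}$ for $i>j$.
\end{lemma}

\begin{lemma}[Small Posteriors]\label{lem:post}
For each $d$-set $S$, let $\pi_S$ be the conditional probability that $S\in\rH_j$, given some information that determines the observation. If $\E[\pi_S\mid S\in\rH_j]=o(1)$ uniformly in $S$, then every estimator has loss at least $1-o(1)$.
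\end{lemma}

\begin{lemma}[Entropy Integral]\label{lem:area}
Let $X_t=\sum_KP_K\chi_K$, where $K$ ranges over the $D$-subsets of $[n]$ and the $P_K$ are independent Poisson variables with mean $t\lambda$. For any fixed $D$-set $K$,
\[
H(X_1)=\lambda\binom nD\int_0^1\KL(X_t+\chi_K\,\|\,X_t)\,dt .
\]
\end{lemma}

\section{Outline}

For achievability we compare $\rH$ with a sample from the posterior, a device that \cite{BGPY25} uses for impossibility. Section~\ref{sec:prob} bounds subgraph counts through a function $g$. Section~\ref{sec:comb} shows deterministically that two typical hypergraphs with the same projection differ in their larger hyperedges only inside unusually dense subgraphs, up to $O(n)$ exceptions. Most hyperedges of $\rH_j$ avoid these subgraphs, which gives Theorem~\ref{thm:ach} in Section~\ref{sec:ach}. The exploration of cliques along shared pairs follows \cite{BGP24}, and our dense subgraphs resemble the closures of Shelah and Spencer \cite{SS88}.

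Section~\ref{sec:conv} proves Theorem~\ref{thm:conv}. The difficulty is that $\rH_j$ may be polynomially sparser than the layer that hides it, so the comparison of total entropies in \cite{BGPY25} does not see it. We first show that a dense layer hides one added clique of its own degree, by an argument in the spirit of the area theorem of coding theory \cite{MMU05}. We then delete all but two vertices of that clique, and conclude that the layer hides a single added edge.

\section{Probabilities of Events on $\rH$}\label{sec:prob}

Fix a vertex set $V$ of bounded size. The \emph{trace} of $h\in\rH_i$ is $h\cap V$. If the trace has size $t\ge2$, its \emph{cost} is $t-2+a_i$. The first two lemmas are versions of estimates in \cite{MG26}.

\begin{lemma}[Trace Bound]\label{lem:trace}
Prescribe a bounded list of traces, each with a layer, of total cost $c$. The expected number of tuples of distinct hyperedges that realize the list is at most $n^{-c+o(1)}$.
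\end{lemma}
\begin{proof}
A trace of size $t$ in layer $i$ contributes a factor of at most $n^{d_i-t}p_i=n^{-(t-2+a_i)+o(1)}$.
\end{proof}

\begin{lemma}[False Cliques]\label{lem:false}
Assume Equation~\ref{eq:key}, and fix a $d$-set $S$. The probability that every pair in $S$ lies in a hyperedge $h\ne S$ of degree at most $d$ is $o(p_j)$.
\end{lemma}
\begin{proof}
Such a hyperedge has a trace of size $t\le d-1$ on $S$. By Lemma~\ref{lem:cond}, Equation~\ref{eq:id1} and $\sigma<\phi_{d-1}$, its cost exceeds $t-2+\sigma\ge m_t\sigma$. So each of the boundedly many ways to cover the pairs of $S$ costs more than $m_d\sigma$.
\end{proof}

For the rest of this section and in Section~\ref{sec:comb}, we assume Equation~\ref{eq:key} and treat two settings together.
\begin{itemize}
\item In the \emph{weighted setting}, we observe $W$ and put $b=d_k$.
\item In the \emph{unweighted setting}, we observe $\psi$, assume $\delta^*<1-1/d$, and put $b=2d-1$.
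\end{itemize}
Give a hyperedge $h$ the weight $w(h)=\phi_\ell$, where $\ell=\min\{b,\max\{d,|h|\}\}$. In both settings, $a_i>w(h)\ge\phi_b$ for $h\in\rH_i$. For a pair $e$ and a graph $\Gamma$, define
\[
\omega_\rH(e)=\sum_{h\in\rH,\,h\supset e}w(h),\qquad
\omega_\rH(\Gamma)=\sum_{e\in E(\Gamma)}\omega_\rH(e),\qquad
g_\rH(\Gamma)=v(\Gamma)-\omega_\rH(\Gamma).
\]
Call $\Gamma$ \emph{admissible} if no hyperedge contains more than $m_b$ of its edges. This is automatic if $d_k\le b$.

\begin{lemma}[Weight Bound]\label{lem:weight}
There is $\gamma>0$ such that, for every fixed graph $\Gamma$ and fixed $y>0$,
\[
\P\big(\Gamma\text{ is admissible and }\omega_\rH(\Gamma)\ge y\big)\le n^{-(1+\gamma)y+o(1)} .
\]
\end{lemma}
\begin{proof}
Let $h$ have a trace of size $t\ge 2$ on $V(\Gamma)$, and put $s=\min\{t,b\}$. If $\Gamma$ is admissible, then $h$ contributes at most $m_sw(h)$ to $\omega_\rH(\Gamma)$. Its cost exceeds $s-2+w(h)$, which is at least $m_sw(h)$ by Equation~\ref{eq:id2}. There are finitely many layers and trace sizes, so for some $\gamma>0$ the cost is always at least $1+\gamma$ times the contribution. If $\omega_\rH(\Gamma)\ge y$, then at most $\lceil y/\phi_b\rceil$ hyperedges already contribute $y$. Now apply Lemma~\ref{lem:trace}.
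\end{proof}

In the unweighted setting, call a pair \emph{irregular} if it lies in one of the following:
\begin{itemize}
\item a $2d$-clique of $\psi$ that is contained in no hyperedge;
\item a hyperedge that meets another hyperedge in at least three vertices;
\item a hyperedge that shares a pair with at least $d$ other hyperedges.
\end{itemize}
In the weighted setting, no pair is called irregular.

\begin{lemma}[Typical Hypergraphs]\label{lem:typ}
For a sufficiently large integer $C\ge b$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(T1)] Every pair lies in at most $C$ hyperedges. Every admissible $\Gamma$ with $v(\Gamma)\le b^2C$ and $g_\rH(\Gamma)\le2$ has $v(\Gamma)\le C$.
\item[(T2)] At most $n$ admissible graphs satisfy $2\le v(\Gamma)\le C$ and $g_\rH(\Gamma)\le1$.
\item[(T3)] At most $n$ pairs are irregular.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weight}, the expected number of pairs in more than $C$ hyperedges is at most $n^{2-C\phi_b+o(1)}$. For $z\in\{1,2\}$ and fixed $v>z$, the expected number of admissible $v$-vertex graphs with $g_\rH\le z$ is at most $n^{z-\gamma(v-z)+o(1)}$. Markov's inequality gives (T1) and (T2).

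For (T3), recall that $a_i>1/d=\phi_{2d-1}$ for all $i$. On a $2d$-set contained in no hyperedge, a trace of size $t$ costs more than $m_t/d$ by Equation~\ref{eq:id2}. Covering the set therefore costs more than $m_{2d}/d=2d-1$. Two hyperedges through a given triple cost more than $2$. Finally, the expected number of hyperedges is at most $n^2$, and $d$ further traces on one of them cost more than $1$. So the expected number of irregular pairs is $n^{1-\Omega(1)}$.
\end{proof}

We call $\rH$ \emph{typical} if (T1)--(T3) hold. We call $S\in\rH_j$ \emph{clean} if $g_\rH(\Gamma)\ge2-\phi_d$ for every admissible $\Gamma$ with $v(\Gamma)\le C$ and $|V(\Gamma)\cap S|\ge2$.

\begin{lemma}[Clean Hyperedges]\label{lem:clean}
The expected number of hyperedges in $\rH_j$ that are not clean is $o(N)$.
\end{lemma}
\begin{proof}
Condition on $S\in\rH_j$. Suppose $\Gamma$ violates the definition and has $v$ vertices, of which $t$ lie in $S$. By Equation~\ref{eq:id2}, the hyperedges other than $S$ contribute more than
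\[
v-2+\phi_d-m_t\phi_d\ge v-t
\]
to $\omega_\rH(\Gamma)$. This contribution is positive, so it is at least $y=\max\{v-t,\phi_b\}$. There are $O(n^{v-t})$ choices of $\Gamma$. Applying Lemma~\ref{lem:weight} to $\rH\setminus\{S\}$ bounds the total probability by $n^{-\gamma\phi_b+o(1)}$.
\end{proof}

\section{Combinatorial Properties of $g(\Gamma)$}\label{sec:comb}

Fix two typical hypergraphs $\rH,\rH'$ that produce the same observation. Hyperedges in $\rH\cap\rH'$ are \emph{common}, and those in $\rH\triangle\rH'$ are \emph{disputed}. A pair $e$ in a disputed hyperedge of one hypergraph satisfies at least one of the following.
\begin{enumerate}
\item[(P1)] It lies in a disputed hyperedge of the other hypergraph.
\item[(P2)] The setting is unweighted, and $e$ lies in a common hyperedge. That hyperedge has weight at least $\phi_b=1/d$.
\end{enumerate}
If a hyperedge of $\rH\cup\rH'$ has degree greater than $b$ and contains a pair that is irregular for either hypergraph, we \emph{discard} all of its pairs. By (T1) and (T3), only $O(n)$ pairs are discarded. Let $G$ be the graph on $[n]$ whose edges are the undiscarded pairs lying in disputed hyperedges. The following lemma is proved in the appendix.

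\begin{lemma}\label{lem:host}
All pairs of a disputed hyperedge of degree greater than $b$ are discarded. Every subgraph of $G$ is admissible for both $\rH$ and $\rH'$.
\end{lemma}

Put
\[
\omega=\tfrac12(\omega_\rH+\omega_{\rH'}),\qquad g=\tfrac12(g_\rH+g_{\rH'}),\qquad \kappa=\tfrac12(3-\phi_d)\in[\tfrac54,\tfrac32).
\]
By (T1), a subgraph of $G$ with $g\le 2$ and at most $b^2C$ vertices has at most $C$ vertices.

\begin{definition}[Core]
A \emph{core} is a subgraph $\Gamma\subset G$ with $2\le v(\Gamma)\le C$ and $g(\Gamma)\le\kappa$, such that $g(\Gamma)\le g(\Gamma')$ for every $\Gamma'\subset\Gamma$ with at least two vertices. A vertex set is \emph{captured} if it lies in the vertex set of a core.
\end{definition}

An edgeless graph on two or more vertices has $g\ge2>\kappa$. Hence every core has an edge, and the last condition need only be checked when $\Gamma'$ has an edge. Any $\Gamma\subset G$ with $2\le v(\Gamma)\le C$ and $g(\Gamma)\le\kappa$ contains a core, obtained by minimizing $g$.

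\begin{lemma}[Merging]\label{lem:merge}
If a core $\Gamma$ shares at least two vertices with a graph $\Gamma'$, then $g(\Gamma\cup\Gamma')\le g(\Gamma')$. Distinct maximal cores share at most one vertex.
\end{lemma}
\begin{proof}
The first claim follows from $g(\Gamma\cup\Gamma')=g(\Gamma')+g(\Gamma)-g(\Gamma\cap\Gamma')$. Suppose cores $\Gamma_1,\Gamma_2$ share two vertices, and let $\Gamma'\subset\Gamma_1\cup\Gamma_2$ have an edge, say in $\Gamma_1$. Then
\[
g(\Gamma')\ge g(\Gamma'\cup\Gamma_1)\ge g(\Gamma_1\cup\Gamma_2).
\]
Taking $\Gamma'=\Gamma_1$ shows that the union has $g\le\kappa$, so it has at most $C$ vertices. It is therefore a core.
\end{proof}

\begin{lemma}[Absorption]\label{lem:absorb}
Let $K$ be an $r$-clique of $G$ with $d<r\le b$. Suppose that some pair in $K$ is captured, and that every uncaptured pair $e\subset K$ has $\omega(e)\ge\phi_r$. Then $K$ is captured.
\end{lemma}
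\begin{proof}
Let $\Gamma_1,\dots,\Gamma_s$ be the maximal cores with $t_l=|V(\Gamma_l)\cap K|\ge2$. Then $1\le s\le m_r$. Let $\Gamma$ be their union with the complete graph on $K$. We show that $\Gamma$ is a core.

Take $\Gamma'\subset\Gamma$ with an edge. Repeatedly add to it any $\Gamma_l$ that shares two vertices with the current graph. The resulting graph $\Gamma''$ has $g(\Gamma'')\le g(\Gamma')$, and $T=V(\Gamma'')\cap K$ has size $t\ge2$.

Let $J$ index the cores that were not added. Each of them shares at most one vertex with $\Gamma''$ and at most one with any other $\Gamma_l$. Their edges are therefore new and distinct. Also, exactly $m_r-m_t-\sum_{l\in J}m_{t_l}$ pairs of $K$ lie neither in $T$ nor in any $V(\Gamma_l)$ with $l\in J$. These pairs are uncaptured, and they are further new edges. Consequently,
\begin{align*}
g(\Gamma)-g(\Gamma'')&\le r-t+\sum_{l\in J}\big(g(\Gamma_l)-t_l\big)-\phi_r\Big(m_r-m_t-\sum_{l\in J}m_{t_l}\Big)\\
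&=\big[r-t-(m_r-m_t)\phi_r\big]+\sum_{l\in J}\big[g(\Gamma_l)-t_l+m_{t_l}\phi_r\big].
\end{align*}
Since $g(\Gamma_l)\le\kappa\le2-\phi_r$, every bracket is nonpositive by Equation~\ref{eq:id2}. Thus $g(\Gamma)\le g(\Gamma')$. Taking $\Gamma'=\Gamma_1$ gives $g(\Gamma)\le\kappa$. Finally, $v(\Gamma)\le r+m_rC\le b^2C$, so $v(\Gamma)\le C$.
\end{proof}

\begin{lemma}[Disputes Lie in Cores]\label{lem:main}
All but $O(n)$ disputed hyperedges of degree greater than $d$ are captured.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:host} and (T1), there are $O(n)$ disputed hyperedges of degree greater than $b$. We treat the degrees $r=b,b-1,\dots,d+1$ in turn. Note that $r\ge4$.

Call a pair \emph{exceptional} if it is discarded, or lies in an uncaptured disputed hyperedge of degree greater than $r$, or lies in the vertex set of a graph counted in (T2) for $\rH$ or $\rH'$. By induction, there are $O(n)$ exceptional pairs.

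Join two disputed $r$-sets when they share a pair. By (T1), each has boundedly many neighbors. So for all but $O(n)$ disputed $r$-sets $K$, no member of the ball $\mathcal B$ of radius $2^C$ around $K$ contains an exceptional pair. Suppose that such a $K$ is uncaptured. We derive a contradiction.

\emph{Weights in $\mathcal B$.} Let $e$ be an uncaptured pair in a member of $\mathcal B$. It lies in no disputed hyperedge of degree greater than $r$. Since $2/d\ge\phi_{r-1}$, either of (P1) and (P2) gives $\omega(e)\ge\phi_r$. Call $e$ \emph{private} if it lies in only one disputed $r$-set. In that case the hyperedge in (P1) has degree less than $r$, and both alternatives give
\begin{equation}\label{eq:private}
\omega(e)\ge\tfrac12(\phi_r+\phi_{r-1})=\phi_r+\beta,\qquad\beta=\frac1{r(r+1)} .
\end{equation}
If some member of $\mathcal B$ contained a captured pair, then Lemma~\ref{lem:absorb}, applied along a path, would capture $K$. So no member of $\mathcal B$ contains a captured pair.

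\emph{The size of $\mathcal B$.} List $\mathcal B$ in breadth-first order, starting from $K$, and add the complete graphs on its members one at a time. For the current graph, let
\[
y=(\text{number of vertices})-\phi_r\cdot(\text{number of edges}),
\]
so that $g\le y$. Initially $y=2-\phi_r$. A new set that has $t\ge 2$ old vertices adds at least $m_r-m_t$ edges, so it decreases $y$ by at least $(t-2)(r-t)/(r+1)$. Hence $g\le2$ throughout, and the number of vertices never exceeds $C$. It follows that $|\mathcal B|<2^C$, so $\mathcal B$ is a whole connected component.

Let $\Gamma$ be the final graph. By Equation~\ref{eq:private},
\[
g(\Gamma)\le y-\beta\cdot(\text{number of private pairs}).
\]
It suffices to show that $g(\Gamma)\le\kappa$, because $\Gamma$ then contains a core and hence a captured edge.

\emph{Case 1: $\mathcal B=\{K\}$.} Say $K\in\rH$. If all pairs of $K$ satisfied (P1), then $g_{\rH'}(\Gamma)\le r-m_r\phi_{r-1}=1$, and these pairs would be exceptional. So some pair satisfies (P2), and
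\[
2g(\Gamma)\le2r-m_r\phi_r-(m_r-1)\phi_{r-1}-\tfrac2d=3+(\phi_{r-1}-\phi_r)-\phi_{d-1}\le3-\phi_d .
\]
The last step uses $\phi_{r-1}-\phi_r\le\phi_{d-1}-\phi_d$.

\emph{Case 2: $|\mathcal B|\ge2$ and every step has $t=2$.} Each new set is attached along one pair of an earlier set. At least two sets then have $r-2$ vertices that lie in no other set. Indeed, this holds when there are two sets, and each later step creates one such set and spoils at most one. Each of the two has $m_r-1$ private pairs, so
\[
g(\Gamma)\le2-\phi_r-2(m_r-1)\beta=1+2\beta\le\tfrac54 .
\]

In the remaining cases, consider the first step with $t\ge3$.

\emph{Case 3: this step has $t=r$.} The preceding graph was built by attaching cliques along single edges. By induction on that construction, its only $r$-cliques are the sets already listed, and two nonadjacent vertices have at most two common neighbors. The new set therefore contains a nonadjacent pair, and it adds at least $1+(r-4)$ edges. Hence
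\[
g(\Gamma)\le2-(r-2)\phi_r=\frac6{r+1}\le\tfrac54 .
\]

\emph{Case 4: this step has $t<r$.} After it, $y\le2-\phi_r-\frac{r-3}{r+1}=1+\phi_r$. If some vertex of $\Gamma$ lies in only one member of $\mathcal B$, then there are at least $r-1$ private pairs, and
\[
g(\Gamma)\le1+\phi_r-(r-1)\beta=1+\tfrac1r\le\tfrac54 .
\]
Otherwise every vertex of $\Gamma$ has at least $r$ neighbors. The last step that adds an edge then adds no vertex, so it comes after the step under consideration. It decreases $y$ by at least $\phi_r$, and $g(\Gamma)\le1$.

In every case $g(\Gamma)\le\kappa$, which is the desired contradiction.
\end{proof}

\section{Proof of the Achievability Result, Theorem~\ref{thm:ach}}\label{sec:ach}

\begin{proof}[Proof of (a)]
Let $D=d_{j+1}$ and fix a $d$-set $S$. We begin with false positives. Algorithm~\ref{alg} deletes all pairs of every hyperedge of degree greater than $d$. So if $S\notin\rH_j$ is output, the event of Lemma~\ref{lem:false} occurs. This has probability $o(p_j)$.

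For false negatives, condition on $S\in\rH_j$. If $S$ is missed, then some $D$-clique $K$ of $\psi$ has $|K\cap S|=t\ge2$. The $m_D-m_t$ pairs of $K$ that are not inside $S$ are covered by other hyperedges. Since $a_i>\phi_D$ for all $i$, a trace of size $s$ on $K$ costs more than $m_s\phi_D$. There are $O(n^{D-t})$ choices of $K$, and $(m_D-m_t)\phi_D\ge D-t$ by Equation~\ref{eq:id2}. By Lemma~\ref{lem:trace}, the conditional probability is $o(1)$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Given the observation, sample $\rH'$ from the posterior, conditionally independently of $\rH$. Then $\rH'$ has the same law as $\rH$ and produces the same observation. The Bayes estimator is at least as good as $\rH_j'$, so by symmetry it suffices to prove $\E|\rH_j\setminus\rH_j'|=o(N)$. Since $\E|\rH_j|^2=O(N^2)$, Lemma~\ref{lem:typ} and the Cauchy--Schwarz inequality allow us to assume that both hypergraphs are typical.

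Set aside those $S\in\rH_j\setminus\rH'_j$ that are not clean. Also set aside those sharing a pair with an uncaptured disputed hyperedge of degree greater than $d$, or with the vertex set of a graph counted in (T2) for $\rH'$. By Lemmas~\ref{lem:clean} and~\ref{lem:main} and (T1), the expected number set aside is $o(N)+O(n)=o(N)$.

Let $S$ be one of the remaining hyperedges. A core $\Gamma$ containing two vertices of $S$ would have $g_\rH(\Gamma)\ge2-\phi_d$ and $g_{\rH'}(\Gamma)>1$, contradicting $g(\Gamma)\le\kappa$. So no pair of $S$ is captured, and hence none lies in a disputed hyperedge of degree greater than $d$. Cleanness, applied to single edges, shows that none lies in a common hyperedge either. Every pair of $S$ is therefore covered by a hyperedge of $\rH'$ that differs from $S$ and has degree at most $d$. By Lemma~\ref{lem:false} for $\rH'$, the expected number of such sets is $o(N)$.
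\end{proof}

\section{Proof of the Converse Result, Theorem~\ref{thm:conv}}\label{sec:conv}

We first consider one layer $i$ with $D=d_i\ge3$ and $a=a_i<\phi_D$. Let $\lambda=-\log(1-p_i)$, let $X_t$ be as in Lemma~\ref{lem:area}, and write $X=X_1$. Each coordinate of $X$ has mean
\[
q=\lambda\binom{n-2}{D-2}=n^{-a+o(1)} .
\]
For each pair $e$, let $K_e$ be a uniformly random $D$-set containing $e$, independent of everything else. Requiring $K_e\setminus e$ to avoid a given bounded set changes its law by $o(1)$ in total variation. We impose such requirements when convenient.

\begin{lemma}[Hiding a Clique]\label{lem:clique}
For a fixed $D$-set $K$, we have $X+\chi_K\approx X+\sum_{e\subset K}\chi_{K_e}$.
\end{lemma}
\begin{proof}
Write $m=m_D$. Let $A_t$ be the event that $X_t$ is positive on all pairs of $K$. Let $B_t\subset A_t$ be the event that each pair of $K$ is exactly the trace on $K$ of some set used by $X_t$. Distinct traces occur independently, so $\P(B_t)\le(tq)^m$ and $\P(B_t)=(1-o(1))(tq)^m$.

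Since $a<\phi_D$, Equation~\ref{eq:id1} shows that a trace of size $s$ costs at least $m_sa$, and strictly more if $s\ge3$. The event $A_t\setminus B_t$ requires a cover containing a trace of size at least $3$. Each set is used by $X_t$ with probability at most $p_i$, so Lemma~\ref{lem:trace} gives $\eta>0$ with
\[
\P(A_t\setminus B_t)\le q^mn^{-\eta}\qquad\text{for all }t\le1\text{ and large }n .
\]
The vector $X_t+\chi_K$ is always positive on the pairs of $K$. Therefore
\[
\KL(X_t+\chi_K\,\|\,X_t)=\log\frac1{\P(A_t)}+\Delta(t),
\]
where $\Delta(t)\ge0$ is the relative entropy of $X_t+\chi_K$ with respect to the law of $X_t$ given $A_t$.

We have $\binom n2q=m\lambda\binom nD$. Applying Equation~\ref{eq:geom} to each coordinate gives
\[
H(X)\le m\lambda\binom nD\big(\log(1/q)+1+q\big).
\]
Combining this with Lemma~\ref{lem:area} and $\P(A_t)\le q^m(t^m+n^{-\eta})$, we obtain
\[
\int_0^1\Delta(t)\,dt\le m(1+q)+\int_0^1\log(t^m+n^{-\eta})\,dt=o(1),
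\]
because the last integral tends to $-m$.

Choose $t=t(n)\in[\frac12,1]$ with $\Delta(t)=o(1)$. Pinsker's inequality and $\P(B_t\mid A_t)\to1$ show that $X_t+\chi_K$ is within $o(1)$ of the law of $X_t$ given $B_t$. Given $B_t$, with probability $1-O(q)$ each pair $e\subset K$ is the trace of exactly one set. These sets are uniform and independent, and all other Poisson variables are unaffected. With probability $1-o(1)$, the same description applies to $X_t+\sum_e\chi_{K_e}$. Hence $X_t+\chi_K\approx X_t+\sum_e\chi_{K_e}$. Adding an independent copy of $X_{1-t}$ to both sides finishes the proof.
\end{proof}

The next lemma passes from a clique to one edge, at the price of a little extra noise.

\begin{lemma}[Hiding an Edge]\label{lem:edge}
Fix $\epsilon\in(0,1)$ and a set $U$ of $D-2$ vertices. There is a random vector $Y$, independent of $X$, with $H(Y)\le n^{1+\epsilon+o(1)}$, such that
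\[
X+Y+\chi_e\approx X+Y+\chi_{K_e}
\]
uniformly over pairs $e$ disjoint from $U$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:clique} with $K=e\cup U$, requiring $K_f\cap K=f$ for every pair $f\subset K$. Apply to both sides the map $\Pi$ that sets to zero all coordinates meeting $U$. This gives
\begin{equation}\label{eq:delete}
\Pi X+\chi_e\approx\Pi X+\chi_{K_e}+\sum_{f\subset K,\,f\ne e}\chi_{K_f\setminus U}.
\end{equation}
Let $Y_0=\sum_RP'_R\chi_R$, where $R$ ranges over the sets of size $D-2$ or $D-1$ and the $P_R'$ are new independent Poisson variables with mean $n^{1+\epsilon-|R|}$. Sets of size one are omitted.

For $f\ne e$, the set $K_f\setminus U$ is uniform in a class of $\binom{n-D}{D-2}$ such sets $R$. The total of the $P'_R$ over this class is Poisson with mean $\Omega(n^\epsilon)$. Given that total, its members are independent and uniform in the class. Increasing a Poisson variable with diverging mean by $1$ changes its law by $o(1)$, so $Y_0+\chi_{K_f\setminus U}\approx Y_0$. Adding $Y_0$ to both sides of Equation~\ref{eq:delete} and removing these terms one at a time yields
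\[
\Pi X+Y_0+\chi_e\approx\Pi X+Y_0+\chi_{K_e}.
\]

Write $X=X^\circ+X^U$, according to whether the $D$-sets avoid or meet $U$. Then $\Pi X=X^\circ+\Pi X^U$. Add an independent copy $\widetilde X^U$ of $X^U$ to both sides. The sum $X^\circ+\widetilde X^U$ has the law of $X$ and is independent of $Y_0+\Pi X^U$. So the claim holds for $Y$ with the law of $Y_0+\Pi X^U$. This law does not depend on $e$, and uniformity follows by symmetry. Finally, Equation~\ref{eq:geom}, applied to the Poisson variables, gives $H(Y_0)\le n^{1+\epsilon+o(1)}$ and $H(\Pi X^U)\le n^{\delta_i+o(1)}$.
\end{proof}

\begin{lemma}[Insertion Bound]\label{lem:insert}
Let $i\ne j$ and $\delta_i>\theta(d_i)$, where now $d_i\ge2$. There are a bounded set $U$ and a random vector $Z$ such that $(Z,W_i)$ is independent of $\rH_j$, $H(Z-W_i)=o(N)$, and
\[
\P(Z+\chi_S\in A)\le L\,\P(Z\in A)+o(1),\qquad L=n^{m_da_i+o(1)},
\]
uniformly over sets $A$ of vectors and $d$-sets $S$ disjoint from $U$.
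\end{lemma}
\begin{proof}
Suppose $d_i\ge3$. Realize $\rH_i$ as $\{K:P_K\ge1\}$, and take $Z=X+Y$ with $\epsilon=\delta_j/2$. Then
\[
Z-W_i=Y+\sum_K(P_K-1)^+\chi_K .
\]
Since $\E(P_K-1)^+\le\lambda^2$, the last sum has entropy $O(n^D\lambda^2\log n)=o(n)$. Thus $H(Z-W_i)=o(N)$.

Applying Lemma~\ref{lem:edge} to one pair at a time gives $Z+\chi_S\approx Z+\sum_{e\subset S}\chi_{K_e}$. We may take $K_e$ uniform in the class $\{K:K\cap S=e\}$. These $m_d$ classes are disjoint, and each has total Poisson mean $(1-o(1))q$. With probability $1-o(1)$, $X$ uses no member of any of them. Given this, $Z+\sum_e\chi_{K_e}$ has the law of $Z$ conditioned on each class having total count exactly one. That event has probability at least $(q/2)^{m_d}$, so $L=(2/q)^{m_d}$ works.

If $d_i=2$, take $Z=W_i$ and $U=\emptyset$. Given that $Z$ vanishes inside $S$, the vector $Z+\chi_S$ has the law of $Z$ conditioned on containing all pairs of $S$. So $L=p_i^{-m_d}$ works.
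\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
If $\delta_j>\tau_j$, take $i=j$, as Lemma~\ref{lem:cond} permits. Otherwise take any $i$ satisfying the hypothesis. In both cases $a=a_i$ satisfies
\[
a<\sigma,\qquad a<\phi_{d_i},\qquad a\le a_j .
\]
Reveal all layers other than $i$ and $j$. By independence, the observation reduces to $M=W_i+W_j$ if $i\ne j$, and to $M=W_j$ if $i=j$. Write $p=p_j$, and let $\xi_S$ be the indicator of $S\in\rH_j$. We first prove
\begin{equation}\label{eq:info}
I(\xi;M)\le(m_da+o(1))\,N\log n .
\end{equation}

If $i=j$, each coordinate of $M$ has mean $m_dN/\binom n2=n^{-a+o(1)}$, and Equation~\ref{eq:geom} gives the bound. If $i\ne j$, take $Z$ from Lemma~\ref{lem:insert}. Since $M=(Z+W_j)-(Z-W_i)$ and the $\xi_S$ are independent,
\begin{align*}
I(\xi;M)&\le I(\xi;Z+W_j)+H(Z-W_i)\\
&\le\sum_SI\big(\xi_S;Z+W_j\mid(\xi_T)_{T\ne S}\big)+o(N)=\sum_SI(\xi_S;Z+\xi_S\chi_S)+o(N).
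\end{align*}
The sets $S$ meeting $U$ contribute $O(n^{d-1}p\log n)=o(N)$. For any other $S$, let $\mu_0$ and $\mu_1$ be the laws of $Z$ and $Z+\chi_S$, and let $\mu=(1-p)\mu_0+p\mu_1$. Then
\[
I(\xi_S;Z+\xi_S\chi_S)=p\,\KL(\mu_1\|\mu)+(1-p)\,\KL(\mu_0\|\mu)\le p\,\KL(\mu_1\|\mu)+p .
\]
The set $A=\{x:\mu_1(x)>(L\log n)\mu_0(x)\}$ has $\mu_0(A)\le1/(L\log n)$, so $\mu_1(A)=o(1)$ by Lemma~\ref{lem:insert}. The ratio $\mu_1/\mu$ is at most $1/p$ on $A$ and at most $2L\log n$ elsewhere. Hence $\KL(\mu_1\|\mu)\le(m_da+o(1))\log n$, which proves Equation~\ref{eq:info}.

Next, fix $S$ and let $\pi=\P(\xi_S=1\mid M)$. If $\pi>0$, then layers $i$ and $j$ cover all pairs of $S$. A trace of size $t\le d-1$ from either layer costs at least $t-2+a\ge m_ta$, since $a<\sigma<\phi_{d-1}$. A trace of size $d$ from layer $j$ costs $m_d\sigma>m_da$. One from layer $i$ requires $d_i\ge d$, and it costs at least $m_da$ because then $a<\phi_d$. Lemma~\ref{lem:trace} gives
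\[
\P(\pi>0)\le Q,\qquad Q=n^{-m_da+o(1)} .
\]

Let $\E_1$ denote expectation given $\xi_S=1$, and put $R=Q\pi/p$. Independence of the $\xi_S$ and symmetry give
\[
I(\xi;M)\ge\sum_SI(\xi_S;M)\ge N\,\E_1\log(\pi/p).
\]
So Equation~\ref{eq:info} implies $\E_1\log R\le o(\log n)$. By Bayes' rule, $\E_1[1/R]=\P(\pi>0)/Q\le1$, so the negative part of $\log R$ has expectation at most $1$. Its positive part therefore has expectation $o(\log n)$. Now
\[
\pi=R\,n^{-m_d(\sigma-a)+o(1)}
\]
and $\sigma>a$, so Markov's inequality shows that $\pi\to0$ in probability given $\xi_S=1$. Thus $\E_1\pi=o(1)$, and Lemma~\ref{lem:post} completes the proof.
\end{proof}

\section{Conclusion}

A layer that exceeds both $\tau_j$ and its own uniform threshold hides $\rH_j$ completely. When no layer reaches this level, $\rH_j$ is recoverable from the weighted projection, and also from the projected graph provided $\delta^*<\max\{1-1/d_j,\theta(d_{j+1})\}$. This answers the threshold question of \cite{MG26} in the cases of Corollary~\ref{cor:sharp}. The following problems remain open.
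\begin{enumerate}
\item We have not determined the threshold for $\psi$ when Equation~\ref{eq:key} holds but $\delta^*$ exceeds the bound above. This requires $j\le k-2$ and $d_k\ge2d_j$. Proposition~\ref{prop:gap} shows that the answer there involves several layers jointly.
\item Can parts (b) and (c) of Theorem~\ref{thm:ach} be achieved in polynomial time?
\item Exact recovery and the cases of equality in Equation~\ref{eq:key} are not treated here.
\end{enumerate}

\appendix
\section{Postponed Proofs}

\subsection{Proof of Lemma~\ref{lem:cond}}
\begin{proof}
A direct calculation gives $\tau_j-\theta(d)=(\delta_j-\theta(d))/m_d$. Since $m_d>1$, the statement about signs follows. Equation~\ref{eq:key} for $i=j$ then forces $\delta_j<\tau_j<\theta(d)$. Also $\tau_j>\theta(d-1)$. So the maximum in Equation~\ref{eq:key} equals $\tau_j$ for $i<j$ and $\theta(d_i)$ for $i>j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:post}}
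\begin{proof}
Any estimator misclassifies $S$ with probability at least
\[
\E\min\{\pi_S,1-\pi_S\}\ge\E[\pi_S(1-\pi_S)]=p_j\big(1-\E[\pi_S\mid S\in\rH_j]\big).
\]
Summing over $S$ gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:area}}
\begin{proof}
Fix $n$. Let $\mu_t$ be the law of $X_t$, and let $\Lambda=\lambda\binom nD$. A vector $x$ in the support determines the number $s$ of cliques that sum to it. We have $\mu_t(x)=e^{-t\Lambda}t^sc(x)$ with $\lambda^s/s!\le c(x)\le\Lambda^s/s!$. Thus $|\log\mu_t(x)|=O(1+s^2)$ for this fixed $n$, locally uniformly in $t>0$. Since $s$ is Poisson, the series for $H(X_t)$ may be differentiated term by term. Using
\[
\frac{\partial}{\partial t}\mu_t(x)=\lambda\sum_{K'}\big(\mu_t(x-\chi_{K'})-\mu_t(x)\big)
\]
and symmetry, we find
\[
\frac{\partial}{\partial t}H(X_t)=\lambda\sum_{K'}\E\log\frac{\mu_t(X_t)}{\mu_t(X_t+\chi_{K'})}=\Lambda\,\KL(X_t+\chi_K\,\|\,X_t).
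\]
By Equation~\ref{eq:geom}, $H(X_t)\to0$ as $t\to0$. Integrating proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:host}}
\begin{proof}
Only the unweighted setting needs an argument. Let $K$ be a hyperedge of degree at least $2d$ that contains no irregular pair of either hypergraph. Say $K\in\rH$. We claim that $K$ is common.

Each $2d$-subset of $K$ is a clique of $\psi$, so it lies in a hyperedge of $\rH'$. Two such subsets that differ in one vertex lie in the same hyperedge, since otherwise two hyperedges of $\rH'$ would share three vertices of $K$. Hence $K\subset K'$ for some $K'\in\rH'$. If $K'\ne K$, take $2d-1$ vertices of $K$ and one vertex of $K'\setminus K$. This clique contains pairs of $K$, so it lies in a hyperedge of $\rH$. That hyperedge differs from $K$ and meets it in at least three vertices, a contradiction. This proves the claim, and with it the first assertion.

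For such a $K$, at most $2(d-1)$ disputed hyperedges share a pair with $K$, and each shares only one. So $K$ contains at most $2(d-1)\le m_b$ edges of $G$. Every other hyperedge of degree greater than $b$ contains no edge of $G$, and a hyperedge of degree at most $b$ contains at most $m_b$ pairs.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
Fix a $d$-set $S$. Let $V_S$ be the set of vertices $v\notin S$ such that, for every $x\in S$, the pair $\{x,v\}$ lies in a hyperedge of $\rH_3$.

To bound $|V_S|$ from below, split $[n]\setminus S$ into nearly equal parts $V',V''$. For $x\in S$ and $v\in V'$, consider the event that some hyperedge of $\rH_3$ consists of $x$, $v$ and vertices of $V''$. These events are independent, and each has probability $n^{-a_3+o(1)}$. So $|V_S|$ dominates a binomial variable with mean $n^{1-da_3+o(1)}$. The hypothesis gives $da_3<1$, and therefore $|V_S|\ge n^{1-da_3-o(1)}$ with probability $1-o(1)$. This event is independent of $\rH_1$.

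Now reveal the status of every potential hyperedge except $S$ and the sets $S\cup\{v\}$ with $v\in V_S$. Also reveal whether at least one of these sets is a hyperedge. This information determines $\psi$, because their pairs that are not inside $S$ are already covered by $\rH_3$. When the bound on $|V_S|$ holds, the resulting posterior satisfies
\[
\pi_S\le\frac{p_1}{1-(1-p_2)^{|V_S|}}\le n^{\delta_1-\delta_2+da_3+o(1)}=o(1).
\]
Lemma~\ref{lem:post} finishes the proof.
\end{proof}

\end{document}
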